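# On the Gap Closed by Rank Inequalities with a Small Right-Hand Side on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coniglio and Gualandi observed that, on sparse random graphs with up to a few hundred vertices, rank inequalities with a small right-hand side close most of the gap between the clique bound and the stability number. We determine the closed gap asymptotically on $G(n,n^{-1/a})$, for every fixed $a>1$ outside an explicit countable set and every bound $k=n^{o(1)}$ on the right-hand side. The answer is a step function of $a$ which vanishes on infinitely many intervals. Its maximum is $1/4$, reached already with $k=3$ when $10/7<a<3/2$.

Under the same assumptions, we also consider all valid inequalities with integer coefficients and right-hand side at most $k$. They close less than a third of the gap, but they beat rank inequalities on infinitely many intervals of $a$.

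**Keywords and phrases** Maximum stable set problem, rank inequalities, random graphs, fractional arboricity, integrality gap

## 1 Introduction

For a graph $G=(V,E)$, write $\alpha(G)$ for the size of a largest stable set and $STAB(G)$ for the convex hull of the incidence vectors of stable sets. Put $x(U):=\sum_{i\in U}x_i$. Each $U\subseteq V$ gives a *Rank Inequality* (RI) $x(U)\le\alpha(G[U])$, valid for $STAB(G)$. The RIs with right-hand side (RHS) 1 are the clique inequalities.

Coniglio and Gualandi [8, 9] proposed using all RIs with RHS at most $k$, whatever the topology of $G[U]$. In [8], on random graphs with 60 to 80 vertices, these closed on average 53% of the gap left by the clique inequalities for $k=2$, and 80% for $k=5$. Already with $k=3$, they did slightly better on average than Lovász's Theta function $\vartheta$. We ask how much can be achieved as the graphs grow, even if $k$ is raised and other coefficients are allowed.

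▶ **Definition 1.** For $k\ge1$, let
$$z_k(G):=\max\{x(V): x\ge0,\ x(U)\le\alpha(G[U])\text{ whenever }\alpha(G[U])\le k\},$$
$$\hat z_k(G):=\max\{x(V): (x_i)_{i\in U}\in STAB(G[U])\text{ whenever }\alpha(G[U])\le k\}.$$
The corresponding *closed gaps* are $g_k:=(z_1-z_k)/(z_1-\alpha)$ and $\hat g_k:=(z_1-\hat z_k)/(z_1-\alpha)$.

Here $z_1$ is the clique bound and $g_k$ is the measure used in [8]. The second relaxation implies every valid inequality with integer coefficients and RHS at most $k$. It also implies every valid inequality with at most $k$ nonzero coefficients.

We determine $g_k$ up to $o(1)$ on $G(n,n^{-1/a})$, for $k=n^{o(1)}$ and fixed $a>1$ outside a countable set of thresholds. It never exceeds $1/4+o(1)$, and for each $a$ and $k$ a single explicit topology attains it. Under the same assumptions we bound $\hat g_k$, and show that it can exceed $g_k$ by a constant. By contrast, $\vartheta(G(n,p))=O(\sqrt{n/p})$ with high probability (w.h.p.) in this range [7], so $\vartheta$ closes almost the whole gap.

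The closest lower bound known to us is by Arora, Bollobás, Lovász, and Tourlakis [2]. Starting from random graphs of constant average degree, they showed that inequalities with small support can leave the bound close to $n/2$. This corresponds to the limit $a\to1$. Krivelevich [16], Kostochka and Yancey [15], and Bucić and Sudakov [4] studied graphs whose small subgraphs all have large stable sets, using random constructions governed by the 2-density. Our graph cannot be modified, and the relevant parameter is the fractional arboricity. The vanishing of the closed gap on certain intervals follows directly from the edge bound of [15] for color-critical graphs. Our contribution concerns the remaining values of $a$.

Section 2 states the results. Sections 3 and 4 treat the underlying deterministic problems for RIs and for general inequalities. Section 5 transfers them to random graphs, and Section 6 lists what remains open.

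## 2 The closed gap on sparse random graphs

Write $v(H)$ and $e(H)$ for the numbers of vertices and edges of $H$. The *fractional arboricity* $\gamma(H)$ is the maximum of $e(F)/(v(F)-1)$ over subgraphs $F$ with at least two vertices, with $\gamma(K_1)=0$. For $r\ge2$, let
$$a_r:=\frac{r+1}{2}-\frac1r .$$
Note that $a_2=1$ and $a_r\ge r/2$.

▶ **Definition 2.** The *ring* $R_{r,j}$ consists of vertices $h_0,\dots,h_j$ and disjoint cliques $Q_1,\dots,Q_j$ of size $r-1$. Every vertex of $Q_i$ is joined to $h_{i-1}$ and $h_i$, and there is a *closing edge* $h_0h_j$. The graph $S_t$ is obtained from $R_{3,t}$ by replacing the closing edge, and the edge inside each $Q_i$, with a path of length three.

Rings are the classical Hajós sums of copies of $K_{r+1}$, and $R_{2,j}$ is the cycle $C_{2j+1}$. We call the following graphs *basic*. Their parameters are verified in Section 3.1.

| Basic graph | $v$ | $\alpha$ | $\gamma$ |
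|---|---|---|---|
| $K_r$, $r\ge2$ | $r$ | $1$ | $r/2$ |
| $R_{r,j}$, $r,j\ge2$ | $rj+1$ | $j$ | $a_r+\frac1{rj}$ |
| $S_t$, $t\ge1$ | $5t+3$ | $2t+1$ | $\frac{7t+3}{5t+2}$ |

▶ **Definition 3.** A *threshold* is the fractional arboricity of a basic graph. For $a\ge1$, let $\rho_k(a)$ be the largest ratio $v(H)/\alpha(H)$ of a basic graph with $\alpha(H)\le k$ and $\gamma(H)\le a$.

With $r=\lfloor2a\rfloor$, we have $r=\rho_1(a)\le\rho_k(a)<r+1$.

▶ **Theorem 4.** *Fix $a>1$ which is not a threshold, and let $r=\lfloor2a\rfloor$. Let $G=G(n,n^{-1/a})$ and $1\le k=n^{o(1)}$. Then, w.h.p.,*
$$z_k(G)=(1+o(1))\frac{n}{\rho_k(a)}\qquad\text{and}\qquad g_k=1-\frac r{\rho_k(a)}+o(1).$$

The limits are as follows, once $k$ reaches the value in the last column. Raising $k$ further, up to $n^{o(1)}$, does not change them.

| Range of $a$ | Limit of $g_k$ | Topology | RHS |
|---|---|---|---|
| $\frac r2<a\le a_r$ | $0$ | $K_r$ | $1$ |
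| $a_r+\frac1{rj}<a<a_r+\frac1{r(j-1)}$, $j\ge2$, $a\notin(\frac75,\frac32)$ | $\frac1{rj+1}$ | $R_{r,j}$ | $j$ |
| $\frac{7t+3}{5t+2}<a<\frac{7t-4}{5t-3}$, $t\ge1$ | $\frac{t+1}{5t+3}$ | $S_t$ | $2t+1$ |

The largest entry is $1/4$, given by the eight-vertex graph $S_1$.

▶ **Theorem 5.** *Under the assumptions of Theorem 4, the following hold w.h.p.*

1. *$\hat g_k\le\max\{0,a-a_r\}+o(1)$.*
2. *If $a<3/2$, then $\hat g_k\le1-1/a+o(1)$.*
3. *If $j\ge2$ and $1+\frac{j+1}{2j^2}<a<\min\{1+\frac1{2j-2},\frac75\}$, then $\hat g_{k_0}\ge g_k+c$, where $k_0$ and $c>0$ depend only on $j$.*

Parts 1 and 2 keep $\hat g_k$ below $1/3$. The bound in part 2 tends to the value $1/(2j+1)$ attained by RIs as $a$ decreases to $1+1/(2j)$, for every $j\ge2$.

## 3 Rank inequalities of bounded fractional arboricity

### 3.1 The basic topologies

▶ **Observation 6.** *The basic graphs have the parameters listed in Section 2.*

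**Proof.** The ring $R_{r,j}$ arises from $C_{2j+1}$ by replacing vertices with cliques, so its stability number is $j$. It has $rj+1$ vertices and $a_rrj+1$ edges. Replacing an edge with a path of length three adds two vertices and two edges, and raises $\alpha$ by one. Hence $S_t$ has $5t+3$ vertices, $7t+3$ edges, and stability number $2t+1$.

Since $e$ and $v-1$ add up over the blocks of a connected graph, $\gamma$ is attained by an edge or a 2-connected subgraph.

In $R_{r,j}$, a 2-connected subgraph avoiding the closing edge lies in one *link* $Q_i\cup\{h_{i-1},h_i\}$. A link is $K_{r+1}$ minus an edge and has fractional arboricity $a_r$. A 2-connected subgraph using the closing edge contains every $h_i$ and $u_i-1$ vertices of $Q_i$, where $2\le u_i\le r$. It satisfies
$$v-1=\sum_i u_i,\qquad e\le\sum_iu_i\Big(\frac{u_i+1}2-\frac{1-1/j}{u_i}\Big).$$
The bracket increases with $u_i$ and equals $a_r+1/(rj)$ at $u_i=r$.

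In $S_t$, each link becomes three paths of lengths 2, 2, 3 with common ends. The quantity $5e-7(v-1)$ is 0 for a link, and at most $-1$ for its proper connected subgraphs with an edge. A 2-connected subgraph of $S_t$ not lying in a link consists of the closing path and a connected subgraph of each link containing $h_{i-1}$ and $h_i$. Its value of $5e-7(v-1)$ is 1 plus the values of these subgraphs. This is positive only for $S_t$ itself. ◀

### 3.2 Domination aspects: indecomposable subgraphs

A nonempty graph is *decomposable* if its vertices can be split into two nonempty parts whose stability numbers add up to its own. Its RI is then the sum of two smaller RIs. Repeated splitting partitions any graph into *indecomposable* induced subgraphs whose stability numbers add up to that of the graph.

An indecomposable graph is connected. If it has at least two vertices, deleting one leaves $\alpha$ unchanged.

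▶ **Observation 7.** *Let $H$ be indecomposable and let $X$ meet all its maximum stable sets. Adding a vertex with neighborhood $X$ gives an indecomposable graph with the same stability number.*

**Proof.** The choice of $X$ preserves $\alpha$, so the new vertex cannot form one side of a decomposition. Any other decomposition would restrict to one of $H$. ◀

We need an edge bound for indecomposable graphs. Related refinements of Turán's theorem appear in [3, 10, 14]. The bound is only a tool here, and we claim no priority for it. Our proof combines Zykov's symmetrization with the matching argument used for minimal unsatisfiable formulas in [1].

▶ **Lemma 8.** *Fix $r\ge2$ and put $D(H):=(r+1)v(H)-e(H)-\big(\binom{r+1}2+1\big)\alpha(H)$. Every indecomposable graph satisfies $D(H)\le r$.*

**Proof.** We use induction on $\alpha$. Among complete graphs, $D$ is largest at $K_{r+1}$ and $K_{r+2}$, where it equals $r$. Now fix $\alpha\ge2$.

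*Claim. If $F$ is indecomposable, $\alpha(F)=\alpha$, and $D(F)>r$, then $F-u$ is indecomposable for every vertex $u$.*

Suppose not. Partition $F-u$ into indecomposable graphs $C_1,\dots,C_m$ with $m\ge2$ and $\sum_i\alpha(C_i)=\alpha$. If $X$ meets all maximum stable sets of $C_i$, then Observation 7 and induction give $D(C_i)+r+1-|X|\le r$. Thus any set of at most $D(C_i)$ vertices is avoided by a maximum stable set of $C_i$.

Let $E^*$ be the set of edges of $F$ lying in no $C_i$. For $J\subseteq\{1,\dots,m\}$, let $E_J$ consist of the edges of $E^*$ touching some $C_i$ with $i\in J$. Put $D_J:=\sum_{i\in J}D(C_i)$. Since
$$D(F)=r+1+\sum_iD(C_i)-|E^*|\ge r+1,$$
the full index set satisfies $|E_J|\le D_J$. Choose a minimal nonempty $J$ with this property. For every nonempty $I\subseteq J$,
$$|E_J\setminus E_{J\setminus I}|\le D_J-D_{J\setminus I}=D_I .$$
In particular, $D(C_i)\ge0$ for $i\in J$. By Hall's theorem, each edge of $E_J$ can be assigned to some $C_i$, $i\in J$, that it touches, with at most $D(C_i)$ edges assigned to $C_i$.

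In each such $C_i$, choose a maximum stable set avoiding the ends of its assigned edges. The union of these sets is stable and has no neighbor outside $Y:=\bigcup_{i\in J}V(C_i)$. Hence $\alpha(F)\ge\alpha(F[Y])+\alpha(F-Y)$. As $u\notin Y$, this decomposes $F$, which proves the claim.

By Turán's theorem, $D$ is bounded above on graphs with stability number $\alpha$. Call an indecomposable graph with this stability number *extremal* if it maximizes $D$ and, subject to that, has fewest vertices. Suppose the maximum exceeds $r$.

Every extremal graph $H$ is then $r$-regular. Indeed, deleting a vertex $u$ changes $D$ by $d(u)-r-1$, so the claim forces $d(u)\le r$. Adding a vertex adjacent to the closed neighborhood $N[u]$ changes $D$ by $r-d(u)$, so Observation 7 forces $d(u)\ge r$.

Since $H$ is connected and not complete, it has an induced path $u,y,w$. Add a vertex adjacent to $N[y]$, and then delete $u$. Neither step changes $D$. By Observation 7 and the claim, the result is again extremal. But $w$ now has degree $r+1$, a contradiction. ◀

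### 3.3 Optimality of the basic topologies

▶ **Theorem 9.** *Let $a\ge1$. Every graph $H$ with $\gamma(H)\le a$ and $\alpha(H)\le k$ satisfies $v(H)\le\rho_k(a)\,\alpha(H)$.*

**Proof.** By splitting $H$, we may assume that it is indecomposable. Let $r=\lfloor2a\rfloor$ and write $v=r\alpha+\delta$. If $\delta\le0$ we are done, so assume $\delta\ge1$.

Put $b:=\frac{r+1}2+\frac1r$. Then $a_r+b=r+1$ and $rb=\binom{r+1}2+1$, so Lemma 8 reads $e\ge a_r(v-1)+1+b(\delta-1)$. Therefore
$$\frac1r>a-a_r\ge\frac{1+b(\delta-1)}{r\alpha+\delta-1}.\tag{1}$$
Comparing the outer terms gives
$$\alpha>1+\tfrac{r+1}2(\delta-1).\tag{2}$$
Hence $j:=\lfloor\alpha/\delta\rfloor$ satisfies $1\le j\le k$, and $v/\alpha\le r+1/j$.

*Case 1: $(r,j)\ne(2,1)$.* Then $j\big(\binom r2+1\big)\ge r+1$, that is, $rjb\ge r(j+1)+1$. Since $\alpha\le j+(j+1)(\delta-1)$,
$$r\alpha+\delta-1\le rj+\big(r(j+1)+1\big)(\delta-1)\le rj\big(1+b(\delta-1)\big).$$
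Now (1) gives $a\ge a_r+1/(rj)$ and $j\ge2$. The ring $R_{r,j}$ shows that $\rho_k(a)\ge r+1/j$.

*Case 2: $r=2$ and $j=1$.* Put $c:=2\delta-\alpha\ge1$ and $u:=\alpha-\delta$, so that $\alpha=2u+c$ and $v=5u+3c$. By (2), $u\ge c$. Thus $t:=\lfloor u/c\rfloor$ satisfies $t\ge1$, $2t+1\le k$, and $v/\alpha\le(5t+3)/(2t+1)$.

Since $u\le t+(t+1)(c-1)$,
$$5u+3c-1\le5t+2+(5t+8)(c-1)\le(5t+2)(4c-3).$$
Inequality (1) becomes
$$a\ge\frac75+\frac{4c-3}{5(5u+3c-1)}\ge\frac75+\frac1{5(5t+2)}=\gamma(S_t).$$
So $\rho_k(a)\ge(5t+3)/(2t+1)$. ◀

For instance, $\gamma(H)<3/2$ implies $\alpha(H)\ge3v(H)/8$. The same ratio is proved in [6] for triangle-free subcubic graphs avoiding six subgraphs.

## 4 Valid inequalities with arbitrary coefficients

We now ask which constant vectors lie in $STAB(H)$ when $\gamma(H)$ is bounded. Equivalently, we bound the fractional chromatic number of $H$.

### 4.1 A bound for every density

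Fix $r\ge2$ and put $\xi(F):=e(F)-a_r(v(F)-1)$. Call a graph *critical* if it is not $r$-colorable but all its proper subgraphs are. The theorem of Kostochka and Yancey [15] states that
$$\xi(C)\ge1\quad\text{for every critical graph }C.\tag{3}$$
They prove this for $r\ge3$. For $r=2$ the critical graphs are the odd cycles, and (3) is immediate. The next lemma uses their identification of color classes.

▶ **Lemma 10.** *If $C$ is critical and $\emptyset\ne Y\subsetneq V(C)$, then $\xi(C)\ge\xi(C[Y])+1$.*

**Proof.** Color $C[Y]$ with at most $r$ colors. Identify each color class to a vertex, join these vertices into a clique $K$, and drop parallel edges. The resulting graph is not $r$-colorable, so it contains a critical graph $C'$.

The graph $C'$ has $t\ge1$ vertices in $K$, as otherwise it would be a proper subgraph of $C$. Since $t\le r$, it also has a nonempty set $P$ of other vertices. Its edges outside $K$ come from distinct edges of $C[Y\cup P]$ not in $C[Y]$. Hence
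$$\xi(C[Y\cup P])-\xi(C[Y])\ge e(C')-\binom t2-a_r|P|=\xi(C')+(t-1)\Big(a_r-\frac t2\Big)\ge1 .$$
Repeat with $Y\cup P$ in place of $Y$ until all of $V(C)$ is reached. ◀

▶ **Proposition 11.** *If $0\le\varepsilon<1$ and $\gamma(H)\le a_r+\varepsilon$, then $\frac{1-\varepsilon}r\mathbf 1\in STAB(H)$.*

**Proof.** It suffices to find, for all weights $w\ge0$, a stable set of weight at least $(1-\varepsilon)w(V(H))/r$. Scan the vertices by nonincreasing weight. Keep a vertex if the kept vertices remain $r$-colorable, and otherwise put it in a set $Z$. Each $z\in Z$ lies in a critical subgraph $C_z$ whose other vertices were kept earlier.

Let $Z_i$ be the part of $Z$ among the first $i$ vertices, and consider a component $X$ of $\bigcup_{z\in Z_i}C_z$. Build $X$ by adding its graphs $C_z$ one at a time, each meeting the union of the previous ones.

The first graph has $\xi\ge1$ by (3). A later $C_z$ meets the current union in a nonempty vertex set $Y$ with $z\notin Y$. Adding it raises $\xi$ by at least $\xi(C_z)-\xi(C_z[Y])\ge1$. Thus $|Z_i\cap V(X)|\le\xi(X)\le\varepsilon v(X)$.

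Summing over components gives $|Z_i|\le\varepsilon i$ for all $i$. As the weights are nonincreasing, $w(Z)\le\varepsilon w(V(H))$. The heaviest color class of the kept vertices is the required stable set. ◀

### 4.2 A sharper bound for $a\le3/2$

We prove, in this range, a fractional analogue of Burr's inequality between vertex and edge arboricity [5]. The induction needs a more general statement. Its use of extreme points follows the iterated rounding method [11].

▶ **Lemma 12.** *Let $0<\beta\le1/3$ and let $M=(V,E)$ be a multigraph, with loops allowed. For each vertex $u$, prescribe the law of a random set $A_u$ of edges at $u$, containing each such edge with probability at least $\beta$. Suppose that $f\in[0,1-\beta]^E$ satisfies*
$$f(E(M[X]))\le|X|-1\quad\text{for all nonempty }X\subseteq V.\tag{4}$$
*Then the sets $A_u$ can be coupled with a random edge set $A_0$ so that $\Pr[e\in A_0]\le1-\beta-f_e$ for all $e$, and deleting $A_0\cup\bigcup_uA_u$ always leaves a forest.*

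**Proof.** We use induction on $|V|+|E|$, the empty multigraph being trivial. Mixtures of couplings preserve the prescribed laws, so we may assume that $f$ is a vertex of the polytope in the hypothesis. In the reductions below, each surviving $A_u$ is replaced by a function of itself. It is recovered afterwards by conditional sampling.

*Case 1: some $f_e=0$.* This includes all loops. Apply induction to $M-e$. Fix an end $u$ of $e$, and put $e$ in $A_0$ whenever $e\notin A_u$. This has probability at most $1-\beta$.

*Case 2: (4) is tight for some $X$ with $2\le|X|<|V|$.* Apply induction to $M[X]$, and recover the full sets $A_u$ for $u\in X$. Then delete the edges inside $X$ and contract $X$. Give the new vertex the law of $\bigcup_{u\in X}A_u\setminus E(M[X])$.

Tightness ensures that (4) holds after contraction, so induction applies again. Glue the two couplings along the random set of the new vertex. The surviving edges form a forest inside $X$ and a forest after contraction, hence a forest in $M$.

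*Case 3: Case 1 fails and some vertex $u$ has degree at most two.* If its degree is at most one, it lies on no cycle. Apply induction to $M-u$ and sample $A_u$ independently.

Otherwise, suppress $u$, replacing its edges $e_1,e_2$ by one edge $e$ with $f_e:=\max\{0,f_{e_1}+f_{e_2}-1\}$. In the random sets of the neighbors, rename $e_1,e_2$ as $e$. Condition (4) survives: when $f_e>0$ and $X$ contains the ends of $e$, apply the old condition to $X\cup\{u\}$. Induction gives
$$\Pr[e\in A_0]\le1-\beta-f_e\le\beta+(1-\beta-f_{e_1})+(1-\beta-f_{e_2}).$$
Using extra randomness, split the event $e\in A_0$ into three events with probabilities bounded by these three terms. Couple $A_u$ so that it contains $e_1$ on the first. Put $e_1$ in $A_0$ on the second, and $e_2$ on the third. Whenever $e$ was deleted, one of $e_1,e_2$ is now deleted.

If no case applies, then $|E|\ge3|V|/2$. The only nontrivial tight constraints are upper bounds on coordinates and possibly (4) for $X=V$. So all but at most one coordinate of $f$ equal $1-\beta\ge2/3$. This gives
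$$|V|-1\ge f(E)\ge\tfrac23(|E|-1)\ge|V|-\tfrac23,$$
a contradiction. ◀

▶ **Proposition 13.** *If $1<a\le3/2$ and $\gamma(H)\le a$, then $\frac1{2a}\mathbf 1\in STAB(H)$.*

**Proof.** Apply Lemma 12 with $\beta=1-1/a$ and $f_e=1/a$. Let $A_u$ contain all edges at $u$ with probability $\beta$, and be empty otherwise. Then $A_0$ is empty, so the vertices with $A_u=\emptyset$ induce a forest. A uniformly chosen side of a bipartition of this forest contains each vertex of $H$ with probability at least $1/(2a)$. ◀

### 4.3 An example: subdivided cliques

For $j\ge2$, put $m=j+2$ and $N=\binom m2$. Let $T_j$ consist of a star with center $c$ and leaves $u_1,\dots,u_m$, together with a new path of length $2j-1$ between every two leaves. The inequality below is derived from a clique inequality of the Boolean quadric polytope [17].

▶ **Proposition 14.** *We have $\gamma(T_j)\le1+\frac{j+1}{2j^2}$. Moreover, with $L:=jN-m+1$, the inequality*
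$$\binom{j+1}2x_c+j\sum_ix_{u_i}+\sum_{\text{other }w}x_w\le L\tag{5}$$
*is valid for $STAB(T_j)$, and its coefficients sum to $(2+1/j)L+1/j$.*

**Proof.** Consider a 2-connected subgraph containing $q$ of the paths and $m'\ge2$ leaves. If it contains $c$, then
$$\frac e{v-1}\le1+\frac q{(2j-2)q+m'}.$$
If it does not, the denominator of the last fraction drops by one and its numerator by at least one, so the bound persists. Since $m'/q\ge2/(j+1)$, the first assertion follows.

Let $x$ be the incidence vector of a stable set, and put $y_i:=1-x_c-x_{u_i}\in\{0,1\}$. Let $C_{ih}$ be the cycle formed by $c$ and the path from $u_i$ to $u_h$. Then $x(C_{ih})\le j-y_iy_h$. Also $\sum_iy_i-\sum_{i<h}y_iy_h\le1-x_c$. Adding these gives
$$\sum_{i<h}x(C_{ih})+\sum_iy_i+x_c\le jN+1,$$
which is (5). Its coefficients sum to $W=(2j+1)N-2m+1$, and $jW-(2j+1)L=m-j-1=1$. ◀

## 5 Transfer to random graphs

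Throughout, $a>1$ is fixed, $p=n^{-1/a}$, and $G=G(n,p)$. The next two lemmas are standard. They express the role of the fractional arboricity in covering almost all vertices of a random graph [18].

▶ **Lemma 15.** *Let $H$ be a fixed graph with $0<\gamma(H)<a$. W.h.p., every set of at least $n/\ln n$ vertices of $G$ contains a copy of $H$, not necessarily induced.*

**Proof.** Put $m=\lceil n/\ln n\rceil$. By [12] (see [13, Theorem 3.9]), a given $m$-set contains no copy with probability at most $e^{-\Omega(\Phi)}$. Here $\Phi$ is the minimum of $m^{v(F)}p^{e(F)}$ over subgraphs $F\subseteq H$ with an edge. We have
$$m^{v(F)}p^{e(F)}\ge m\big(mp^{\gamma(H)}\big)^{v(F)-1}\ge n^{1+\Omega(1)}.$$
A union bound over at most $2^n$ sets completes the proof. ◀

▶ **Lemma 16.** *For every $a'>a$ there is $\eta>0$ such that, w.h.p., some set $B$ of $o(n)$ vertices has the following property: every subgraph of $G-B$ on at most $n^\eta$ vertices has fractional arboricity at most $a'$.*

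**Proof.** Choose $\eta>0$ with $a'(1/a-2\eta)>1$. Let $B$ be the union of all sets of $u$ vertices, $2\le u\le n^\eta$, spanning more than $a'(u-1)$ edges. Then
$$\mathbb E|B|\le\sum_{2\le u\le n^\eta}n^u(u^2p)^{a'(u-1)}\le n\sum_{u\ge2}\big(n^{1-a'(1/a-2\eta)}\big)^{u-1}=o(n).$$
Apply Markov's inequality. ◀

**Proof of Theorem 4.** Let $H$ be a basic graph attaining $\rho_k(a)$. Finitely many graphs suffice as $k$ varies, since for rings with given $r$, and for the graphs $S_t$, the smallest admissible index is best. As $a$ is not a threshold, $\gamma(H)<a$.

Let $x$ be feasible for $z_k(G)$. The vertex set $U$ of any copy of $H$ has $\alpha(G[U])\le\alpha(H)\le k$, so $x(U)\le\alpha(H)$. Hence the vertices with $x_i>1/\rho_k(a)$ contain no copy of $H$. Since $x\le\mathbf 1$, Lemma 15 gives
$$z_k(G)\le n/\rho_k(a)+n/\ln n .$$

For the lower bound, fix $a<a'<(r+1)/2$, put $\rho:=\rho_k(a')<r+1$, and take $B$ from Lemma 16. We claim that
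$$|U\setminus B|\le\rho\,\alpha(G[U])\quad\text{whenever }\alpha(G[U])\le k.\tag{6}$$
Otherwise, $U\setminus B$ has a subset of size $\lfloor\rho\,\alpha(G[U])\rfloor+1\le n^\eta$. The graph it induces has fractional arboricity at most $a'$ and contradicts Theorem 9. By (6), the vector equal to $1/\rho$ outside $B$ and to 0 on $B$ is feasible. Thus $z_k(G)\ge(1-o(1))n/\rho_k(a')$.

It remains to see that $\rho_k(a')\to\rho_k(a)$ as $a'\downarrow a$, uniformly in $k$. Thresholds accumulate only at the points $a_r$ and at $7/5$, so only these need attention. At $a_r$, the newly admitted rings have ratios tending to $r$. At $7/5$, the newly admitted graphs $S_t$ matter only if $k\ge3$. Their ratios tend to $5/2$, which $C_5$ already attains.

The formula for $g_k$ follows from $\rho_1(a)=r$ and the first moment bound $\alpha(G)=O(p^{-1}\ln n)=o(n)$. ◀

**Proof of Theorem 5.** Take $a'$ and $B$ as above. If $\alpha(G[U])\le k$, then (6) gives $|U\setminus B|\le n^\eta$, and so $\gamma(G[U\setminus B])\le a'$.

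Put $\varepsilon=\max\{0,a'-a_r\}$. By Proposition 11, the vector equal to $(1-\varepsilon)/r$ outside $B$ and to 0 on $B$ is feasible for $\hat z_k(G)$. If $r=2$, Proposition 13 allows the value $1/(2a')$ instead. Letting $a'\downarrow a$ proves parts 1 and 2.

For part 3, take $k_0=L$ from Proposition 14. The coefficients of (5) are positive integers, so $\alpha(T_j)\le k_0$. Thus a vector feasible for $\hat z_{k_0}(G)$ satisfies (5) on every copy of $T_j$. Since $\gamma(T_j)<a$, Lemma 15 gives, as before,
$$\hat z_{k_0}(G)\le\frac{(1+o(1))\,n}{2+1/j+1/(jL)}.$$
On the other hand, $\rho_k(a)\le2+1/j$ for all $k$ in this range of $a$. Theorem 4 completes the proof. ◀

For example, when $11/8<a<7/5$, inequality (5) with RHS 9 closes at least $5/23-o(1)$ of the gap. All RIs with RHS $n^{o(1)}$ together close at most $1/5+o(1)$.

## 6 Concluding remarks

Away from the thresholds, RIs with RHS $n^{o(1)}$ close asymptotically at most a quarter of the gap on $G(n,n^{-1/a})$, however well they are separated. The much larger percentages of [8] therefore do not persist in this regime. Our results do agree with that paper's emphasis on RHS 2 and 3, which already give the limits $1/5$ and $1/4$. The corresponding topologies have 5 and 8 vertices, close to the average support sizes 5.2 and 8.01 reported there for one instance.

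We have not determined the limit of $\hat g_k$ for $a>a_r$. In particular, we do not know whether the bound of Proposition 11 can be raised to $1/(r(1+\varepsilon))$ for $r\ge3$ and $\varepsilon\le1/r$, which would be tight for every ring. The behavior at the thresholds, and for a RHS of order $n^\eta$ with general $\eta$, also remains open.
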